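# Patterns of Unequal Length and the Undecidability of Learning in Coordination and Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

The paper studies two myopic players who use fictitious play conditional on the last $p$ and $q$ periods, with a prior of weight one for each pattern. In the $2\times2$ pure coordination game, an open set of priors makes play simulate any given Turing machine once $q$ is large and $q<p\le 2^{q/7}$. In contrast, tie-free priors always bring beliefs to the equilibrium set when $p=q$ or $p-q\ge 8^{q+1}$. For every fixed $p>q$, it is also undecidable, given a zero-sum game with a strict saddle point and the priors, whether beliefs converge to the equilibrium. *Journal of Economic Literature* Classification Numbers: C72, D83.

## 1. INTRODUCTION

Fictitious play (Brown [5]) leads to equilibrium in zero-sum games (Robinson [16]) and in games with identical interests (Miyasawa [13] for the $2\times2$ case; Monderer and Shapley [14]). The play it generates, however, is full of regularities that the players ignore. Aoyagi [4] let each player forecast from what followed the current pattern of play on its earlier occurrences. He proved that beliefs still converge in a zero-sum game with a unique equilibrium, provided that both players eventually use patterns of the same bounded length. He left open what happens when the lengths differ. This paper shows that convergence then becomes undecidable in both classes of games.

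Consider the coordination game in Fig. 1, which is Aoyagi's Fig. 3.

| | $+$ | $-$ |
|---|---|---|
| $+$ | 1, 1 | 0, 0 |
| $-$ | 0, 0 | 1, 1 |

FIGURE 1

Suppose that both players look at the last $q$ periods. They then keep one record for each pattern, and each pair of records evolves as a separate fictitious play. Now let player 1 look back one period further. He keeps four records where player 2 keeps one, and the order in which these four are consulted begins to matter. Two of them can accumulate evidence for opposite actions without bound, while the pooled record of player 2 stays balanced. This disagreement can be increased, decreased and tested for zero, so it can serve as the counter of a computer. We show that the players' own best responses can also supply the program that operates such counters.

Our model fixes the pattern lengths $p\ge q$ from the start and gives each player a prior of weight one for each pattern. There are three results.

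First, take any Turing machine, any sufficiently large $q$, and any $p$ with $q<p\le2^{q/7}$. In the game of Fig. 1 there is an open set of priors under which the players eventually coordinate if and only if the machine halts. No ties occur under these priors. If $p=q+1$ and the priors are drawn uniformly at random, it follows that no algorithm computes the exact probability of coordination as a function of $q$. Nor is there a computable bound on the mean time to coordinate, conditional on success.

Second, the exponential limit on $p$ cannot be removed. If $p-q\ge8^{q+1}$, the players eventually coordinate under all tie-free priors. A small difference in sophistication can thus prevent coordination forever, while a sufficiently large one guarantees it.

Third, for every fixed $p>q$, convergence is undecidable in zero-sum games with a strict saddle point. Here the game and the priors are part of the problem. In the simplest case, where an ordinary fictitious player faces an opponent who looks at the last period, the priors can be uniform, so that the game is the only input.

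Other models of pattern recognition are due to Sonsino [17], whose players detect cycles, and to Fudenberg and Levine [7], who study randomized fictitious play within categories of histories. Fujimoto, Ariu and Abe [8] study gradient learning with unequal memory in zero-sum games. The closest results on undecidability concern the continuous-time replicator dynamic. Andrade, Frongillo and Piliouras [2] construct a large matrix game in which it is Turing complete, and Hirota [9] obtains a noncomputable basin probability. Those games are built for the purpose. Our first result holds in discrete time in a textbook $2\times2$ game, and both of our undecidability results concern games in which ordinary fictitious play converges.

Some of our tools come from elsewhere. Routing a token through alternating switches is familiar from train-track computation [3, 6] and rotor walks [10]. We use Morita's [15] reversible counter machines. Letting the smallest of several running totals select the next instruction, as we do in zero-sum games, is the idea of the Waterfall Model [1].

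Section 2 sets up the model and records the case of equal lengths. Section 3 treats the coordination game and Section 4 zero-sum games. Section 5 describes the limits of the analysis. The Appendix contains the proofs.

## 2. THE MODEL OF REPEATED PLAY

Two players repeat a finite game. In period $t$, player 1 chooses $a^t$ and player 2 chooses $b^t$. A *pattern* is a finite string of action profiles. Player 1's *current pattern* in period $t$ consists of the last $\min\{p,t-1\}$ profiles, and player 2's of the last $\min\{q,t-1\}$. The lengths satisfy $p\ge q\ge0$.

For each pattern $w$ that can be current for him, player $i$ has a *prior* $\mu_i(w)$, which is a mixed action of the opponent. Suppose that $w$ is his current pattern in period $t$, that it was current in $n$ earlier periods, and that the opponent chose the action $c$ in $n(c)$ of them. His *belief* is

$$\lambda_i^t(c)=\frac{\mu_i(w)(c)+n(c)}{1+n},\tag{1}$$

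and he plays a pure best response to it.

This is conditional fictitious play as in [4, Section 5.2], with an initial weight for each pattern. The prior replaces the use that Aoyagi's players make of shorter patterns or overall frequencies before a pattern has recurred. Length zero gives ordinary fictitious play.

DEFINITION. Learning *converges* if the distance from $(\lambda_2^t,\lambda_1^t)$ to the set of Nash equilibria tends to zero.

The definition allows the players to alternate among equilibria. When the equilibrium is unique, it is the usual convergence in beliefs.

In the game of Fig. 1 we identify the actions with $\pm1$. A period is *coordinated* if $a^t=b^t$, and the players *eventually coordinate* if all but finitely many periods are coordinated. Priors are *tie-free* if none of them gives the action $+$ probability $0$, $1/2$ or $1$. The *leaning* of such a prior is the action to which it gives the larger probability.

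Define the *score* of a pattern as half its leaning plus the sum of the opponent's actions in the earlier periods in which it was current. By (1), the unique best response is the sign of the score. If $Y$ and $X$ are the scores of the current patterns of players 1 and 2, one period of play is therefore

$$a=\operatorname{sgn}Y,\qquad b=\operatorname{sgn}X,\qquad X\leftarrow X+a,\qquad Y\leftarrow Y+b.\tag{2}$$

Scores are half-integers and start at $\pm1/2$. In particular, play depends on tie-free priors only through their leanings.

The benchmark for what follows is Aoyagi's argument [4, Proposition 5].

PROPOSITION 1. *Suppose $p=q$. Learning converges in every zero-sum game with a unique Nash equilibrium, and in the game of Fig. 1 under all tie-free priors.*

## 3. THE PURE COORDINATION GAME

Throughout this section the game is that of Fig. 1. A Turing machine is always started on a blank tape.

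### 3.1. *Moderately Different Lengths*

When $p>q$, several scores of player 1 interact with a single score of player 2.

EXAMPLE 1. Let one pattern of player 2 have score $X=1/2$. Let four patterns of player 1 end with it and have scores

$$Y_1=m+\tfrac12,\qquad Y_2=-n-\tfrac12,\qquad Y_3=Y_4=-\tfrac12,$$

where $m,n\ge0$. Suppose that these patterns next become current in the following order.

| pattern | 1 | 3 | 4 | 2 | 3 | 4 |
|---|---|---|---|---|---|---|
| $a$ | $+$ | $-$ | $-$ | $-$ | $+$ | $+$ |
| $b$ | $+$ | $+$ | $+$ | $-$ | $-$ | $-$ |
| new $X$ | 3/2 | 1/2 | −1/2 | −3/2 | −1/2 | 1/2 |

At the end, $X$, $Y_3$ and $Y_4$ have their original values, and $(m,n)$ has become $(m+1,n+1)$. If the order is repeated forever, player 1 becomes certain of $+$ after pattern 1 and of $-$ after pattern 2. Player 2, who cannot tell these patterns apart, comes to regard both actions as equally likely.

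The order in the example was imposed from outside. The main result says that play can generate it, together with everything else that a computation needs.

PROPOSITION 2. *From a Turing machine $M$ one can compute an integer $q_0$ with the following property. For all $q\ge q_0$ and $q<p\le2^{q/7}$, one can compute leanings such that, under all tie-free priors with these leanings:*

(i) *if $M$ halts, then $(+,+)$ is played from some period on, and learning converges;*

(ii) *if $M$ does not halt, then the uncoordinated periods have positive lower density, and learning does not converge. In fact, $(\lambda_2^t(+),\lambda_1^t(+))\to(1/2,1)$ along a set of periods of positive lower density.*

The proof treats the history as the path of a token through a network. Most patterns are always followed by the same coordinated profile. They reinforce themselves and act as wires. A pattern after which the players miscoordinate in alternating ways acts as a switch, and enough switches produce any periodic routing. Counters are stored as in Example 1.

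The main obstacle is that player 2 pools all the routes that lead to a counter. After a visit, only the profile just played can show where the token should go next. We overcome this by making the *number* of times each route is used independent of the data. A bit is carried by the *order* of two visits, so that periodic switches suffice to run the whole computation.

The priors in Proposition 2 are special, but they have positive probability when priors are random. Let $p=q+1$, and draw the probabilities $\mu_i(w)(+)$ independently and uniformly from $(0,1)$. Let $P(q)$ be the probability that the players eventually coordinate. It is rational, because there are finitely many assignments of leanings. Let $T(q)$ be the expected date of the last uncoordinated period (zero if there is none), conditional on eventual coordination.

COROLLARY 2.1. *Let $p=q+1$.*

(i) *Given $q$ and the leanings, it is undecidable whether the players eventually coordinate, and whether learning converges.*

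(ii) *No algorithm computes the rational number $P(q)$ exactly from $q$.*

(iii) *No computable function bounds $T(q)$ for all $q$.*

(iv) *If the axioms ZFC of set theory are consistent, then for every sufficiently large $q$ they do not prove the true value of $P(q)$.*

### 3.2. *Very Different Lengths*

The construction needs player 1 to forget his previous visit to a counter before he returns to it. This becomes impossible when his patterns are long enough.

PROPOSITION 3. *Suppose $p-q\ge8^{q+1}$. Under all tie-free priors, the players eventually coordinate and learning converges.*

With so long a pattern, player 1 usually sees enough of his opponent's recent behavior to infer her next action. His own fictitious play exploits this without any knowledge of her rule, and uncoordinated periods become rare. A long coordinated stretch must then occur. It contains a cycle of player 2's patterns, and this cycle repeats forever.

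Propositions 2 and 3 together show that the largest $p$ at which permanent miscoordination is possible grows exponentially in $q$. Exponential differences in memory play a similar role for optimizing players with bounded recall (Lehrer [11]).

## 4. ZERO-SUM GAMES

We next ask what remains of the zero-sum part of Proposition 1 when $p>q$. A *strict saddle point* is a strict Nash equilibrium of a zero-sum game. By interchangeability, it is the only equilibrium. Such games are the most favorable case for learning, since no one has to randomize.

PROPOSITION 4. *Fix $p>q\ge0$. From a Turing machine $M$ one can compute priors and a zero-sum game, with rational payoffs, value zero and a strict saddle point $(S,h)$, such that, however ties are broken:*

(i) *if $M$ halts, then $(S,h)$ is played from some period on, and learning converges;*

(ii) *if $M$ does not halt, then player 1's average payoff tends to $1/(2q+2)$, and $\lambda_2^t(S)\to0$ along a set of periods of density $1/(q+1)$.*

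*All priors of player 1 are uniform. If $q=0$, so is the prior of player 2.*

Here player 2's cumulative payoffs store the configuration of the machine, and her best response points to its next move. Player 1 learns to anticipate her action, and his best response to it carries out that move. Each test of a counter is made twice. The first test only reveals the answer to player 1, and the second acts on it.

COROLLARY 4.1. *Let all priors be uniform. In a zero-sum game with a strict saddle point, learning always converges if $(p,q)$ is $(0,0)$ or $(1,1)$. If $(p,q)=(1,0)$, no algorithm decides from the rational payoff matrix of such a game whether learning converges.*

## 5. DISCUSSIONS

Three limits of the analysis should be kept in view.

First, Proposition 2 is robust to the priors and does not involve tie-breaking, but it uses exact best responses and the equality of the two coordination payoffs. Proposition 4 also uses exact payoffs. We do not know whether Proposition 2 holds in every $2\times2$ game with two strict equilibria.

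Second, Corollary 2.1 concerns the exact value of $P(q)$. We have not determined whether failure to coordinate is common or rare under random priors. The range of $p$ between $2^{q/7}$ and $q+8^{q+1}$ is also not covered.

Third, Aoyagi [4, Section 6] conjectured that in a class of games including matching pennies, the beliefs of the player with the shorter patterns still converge to equilibrium. Proposition 4 shows that this cannot be extended to all zero-sum games with a unique equilibrium in our model. We do not settle the conjecture for matching pennies itself. Our wires repeat a pure equilibrium, and that game has none.

## APPENDIX

*Proof of Proposition 1.* The players always have the same current pattern. Along the periods in which a given pattern is current, they follow fictitious play with an initial weight. There are finitely many patterns, so it suffices that each such process converges. For zero-sum games this is Robinson's theorem [16] with initial weights, stated as (#) in [4].

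In the game of Fig. 1, apply (2). If the two scores start with the same sign, that action is played forever, and beliefs tend to the corresponding pure equilibrium. Otherwise both scores change sign at every visit, and beliefs tend to $(1/2,1/2)$. ∎

*Proof of Proposition 2.* We use three auxiliary results. Proposition A1 embeds networks in the game, Proposition A2 puts machines in a simple form, and Proposition A3 runs that form on a network.

A *network* consists of finitely many *junctions* and a *sink*. A junction has a score $X$ and between one and four *ports*, numbered from 1, with scores $Y_k$. It has four *exits*, labeled by the action profiles. All scores start at $\pm1/2$. Each exit is wired to a port or to the sink, and several exits may share a destination.

A token starts at port 1 of a specified junction. When it enters port $k$ of a junction, rule (2) is applied to $X$ and $Y_k$, and the token leaves by exit $(a,b)$. It stops if it reaches the sink.

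A *toggle* is a junction with one port and $X=-Y_1=\pm1/2$. Each visit reverses both signs, so the token uses the exits $(+,-)$ and $(-,+)$ alternately. Exits that are never used are wired to the sink.

PROPOSITION A1. *From a network one can compute $q_0$ such that, for $q\ge q_0$ and $q<p\le2^{q/7}$, one can compute leanings with the following properties. Each junction corresponds to a pattern of player 2, and each port to a pattern of player 1. The periods in which these patterns are current reproduce the visits of the token, in order and with the same scores and profiles. Successive visits are a bounded number of periods apart. If the token reaches the sink, $(+,+)$ is played from then on.*

*Proof of Proposition A1.* Write $\oplus=(+,+)$ and $\ominus=(-,-)$. Give the ports numbered $1,2,3,4$ the *labels* $\oplus,\ominus,(+,-),(-,+)$, respectively.

*Step 1: Ports 3 and 4.* In front of each port numbered 3 or 4, insert a new toggle, and redirect to it all wires into that port. Wire the toggle's first exit back to its own port, and its second exit to the original port. Choose its initial signs so that the second exit bears the label of the original port. An arriving token visits the toggle twice, restores it, and goes on. Its motion among the original junctions is unchanged. Let $N$ be the number of junctions after this change.

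*Step 2: A labeled graph.* We build a directed graph as follows.

- Each junction has a path of $q$ edges, its *stem*. We identify the junction with the last vertex of the stem.
- Each port numbered 1 or 2 has a path of $p$ edges, its *approach*. An edge bearing the port's label joins the end of the approach to the start of the stem.
- Each exit is an edge that leaves the junction and bears the exit's label. It ends at the sink, at the start of the appropriate approach, or, for a port numbered 3 or 4, at the start of the appropriate stem.
- The sink is a vertex with a loop labeled $\oplus$.

Put $r=\lfloor q/6\rfloor-3$ and $\ell=2r+4$, so that $3\ell\le q-6$. A *tag* is a string of length $\ell$ of the form

$$\oplus\oplus\oplus\ominus\;i_1\ominus\;i_2\ominus\cdots i_r\ominus,\qquad i_1,\dots,i_r\in\{\oplus,\ominus\}.$$

Label each stem and each approach by fewer than $\ell$ copies of $\ominus$ followed by tags, never using a tag twice. At most $3Np$ tags are needed. Choose $q_0$ so that $3N2^{q/7}\le2^r$ and $q+1\le2^{q/7}$ for all $q\ge q_0$.

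Edges leaving the same vertex have different labels. A vertex other than a junction has exactly one outgoing edge, labeled $\oplus$ or $\ominus$.

*Step 3: The label of a path of $q$ edges determines its last vertex.* Stems and approaches end with $\ominus$ and are joined by single edges. Hence, apart from the loop at the sink, a path has at most four consecutive $\oplus$'s. Moreover, $\oplus\oplus\oplus\ominus$ occurs only at the beginning of a tag.

If the label ends with five $\oplus$'s, the path therefore ends at the sink. Otherwise its first $q-5$ edges avoid the sink. Consecutive tags on a path are separated by at most $\ell$ edges, so these $q-5\ge3\ell$ edges contain a complete tag. The tag can be located in the label, and it identifies a vertex. The rest of the label then determines the rest of the path.

*Step 4: The leanings.* All paths of $q$ edges that end at a junction have the label of its stem. This is player 2's pattern for the junction.

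All paths of $p$ edges that reach the junction through a given port also have the same label. Indeed, going backwards from the port, the path is forced until it has covered an entire approach, either that of the port or that of the toggle inserted in Step 1. This label is player 1's pattern for the port. Different ports of a junction have different patterns, because $p>q$ and their labels precede the stem. Give these patterns the leanings prescribed by the initial scores of the network.

Any other pattern of length $p$ or $q$ that labels a path determines, by Step 3, a last vertex that is not a junction. Let it lean toward the action in the label of the edge leaving that vertex. Patterns shorter than a player's length occur only at the start of play. Choose their leanings so that play begins by spelling the approach of the starting port. The remaining leanings are arbitrary.

By induction, the history is always the label of a path that begins with this approach. At a vertex other than a junction, the current patterns have only ever been followed by the coordinated profile on the outgoing edge. Their scores have kept their signs, and that profile is played again. At a junction, the scores are those of the network, and (2) selects the same exit. The remaining assertions follow from the construction of the graph. ∎

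Write $[E]$ for 1 if the condition $E$ holds and for 0 otherwise. A *cyclic program* has finitely many counters $x_i$, all initially zero. It repeats a fixed finite list of instructions of the following types, where $i\ne j$:

(I1) add $[x_i>0]$ to $x_j$;

(I2) add $[x_i=0]$ to $x_j$;

(I3) subtract 1 from $x_j$;

(I4) stop if $x_i>0$.

The program is *legal* if no counter ever becomes negative.

PROPOSITION A2. *From $M$ one can compute a legal cyclic program that stops if and only if $M$ halts.*

*Proof of Proposition A2.* A counter machine has finitely many states, nonnegative counters, and transitions between states. A transition either adds $-1$, $0$ or $1$ to one counter, or is a *test*. A test changes no counter and is allowed only when a specified counter is zero, or only when it is positive. The machine is *deterministic* if any two transitions leaving the same state are opposite tests of the same counter. It is *reversible* if the same is true of any two transitions entering the same state.

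Counter machines simulate Turing machines (Minsky [12]). Morita [15] shows how to simulate a deterministic counter machine, step by step, by a deterministic reversible one. We can thus compute a deterministic reversible machine that, started with empty counters, reaches its final state if $M$ halts and runs forever otherwise. We may assume that its initial and final states differ.

We first enlarge the set of instructions. To subtract the indicator of a test, add the indicator of the opposite test and apply (I3). This is legal whenever the result is nonnegative. We can also add or subtract $[E\text{ and }F]$, where $E$ and $F$ are tests on counters other than the target. To do so, add $[\text{not }E]$ and $[\text{not }F]$ to an empty scratch counter $z$, add or subtract $[z=0]$, and then remove the two indicators from $z$.

The program has the counters of the machine, an indicator $e_s$ for each state $s$, and a flag $f_\tau$ for each transition $\tau$. For the initial state we store $1-e_s$ and reverse the tests and updates on it, so that all counters start at zero. For $\tau$ from $s$ to $s'$, let $E_\tau$ be its test, or a true condition if it is not a test. One cycle is as follows.

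1. Stop if the indicator of the final state is positive.
2. For every $\tau$, add $[e_s>0\text{ and }E_\tau]$ to $f_\tau$.
3. For every $\tau$, subtract $[f_\tau>0]$ from $e_s$ and add it to $e_{s'}$. Also add it to or subtract it from the counter that $\tau$ changes, if any.
4. For every $\tau$, subtract $[e_{s'}>0\text{ and }E_\tau]$ from $f_\tau$.

By determinism, step 2 raises exactly the flag of the next transition. Step 3 performs that transition. By reversibility, it is the only transition whose condition in step 4 holds, so step 4 clears its flag and changes nothing else. ∎

PROPOSITION A3. *From a legal cyclic program one can compute a network whose token reaches the sink if and only if the program stops. If the program does not stop, each of its cycles takes a bounded number of visits. In addition, one junction is visited, once per cycle, in the order of Example 1.*

*Proof of Proposition A3.*

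*Step 1: Periodic routing.* A complete binary tree of toggles sends successive arrivals to its outputs in a fixed cyclic order, each output once per cycle. This follows by induction on the depth. Surplus outputs can be wired back to the root. Hence, for any finite list of destinations, there is a subnetwork with one entrance that sends successive arrivals to those destinations in cyclic order. Call it a *rotor*. A passage through a rotor takes a bounded number of visits.

The other junctions have four ports and are called *cells*. When the token visits a cell, we say that the cell *emits* the action $a$ of player 1.

A *phase* is specified by a list of ports and a routing table. The table assigns to each pair (cell, emitted action) either a port or the command "return." The token is launched at the first listed port and follows the table until it returns. It is then launched at the second listed port, and so on.

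Consider a finite list of phases, repeated cyclically. Suppose that the following condition holds.

(∗) The number of times that each cell emits each action during a phase depends only on the position of the phase in the list.

Then a network carries out these phases. One rotor, at which the token starts, lists the launch ports of a full cycle. For each cell and action $a$, both exits with first coordinate $a$ are wired to another rotor. That rotor lists the destinations of this action over a full cycle, where "return" means the entrance of the first rotor. By (∗), every rotor stays in step with the phases.

*Step 2: Operations on a cell.* A cell has *content* $(m,n)$ if

$$X=\tfrac12,\qquad Y_1=m+\tfrac12,\qquad Y_2=-n-\tfrac12,\qquad Y_3=Y_4=-\tfrac12.$$

All cells start with content $(0,0)$. The effects of visiting the ports in certain orders are read off from (2).

| order | condition | actions $a$ | actions $b$ | new content |
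|---|---|---|---|---|
| 134234 | $m,n\ge0$ | $+,-,-,-,+,+$ | $+,+,+,-,-,-$ | $(m+1,n+1)$ |
| 12 | $m,n\ge0$ | $+,-$ | $+,+$ | $(m+1,n-1)$ |
| 21 | $m,n\ge0$ | $-,+$ | $+,-$ | $(m-1,n-1)$ |
| 12 | $m=n=-1$ | $-,+$ | $+,-$ | $(0,0)$ |
| 3213 | $m,n\ge0$ | $-,-,+,+$ | $+,-,-,-$ | $(m-1,n+1)$ |
| 3123 | $m,n\ge0$ | $-,+,-,+$ | $+,-,+,-$ | $(m-1,n-1)$ |

To *execute* a string of ports is to run a phase that launches the token at those ports and always returns it at once.

*Sending.* Suppose that the content is $(0,0)$, or that $m\ge1$ and $n\ge2$. Put $v=0$ in the first case and $v=1$ in the second. Execute 21. Then begin a *message phase*, which launches the token at port 1 and then at port 2. By the table, the cell emits $+,-$ in this phase if $v=1$, and $-,+$ if $v=0$. Its content becomes $(m,n-2v)$.

*Relaying.* In the message phase, route the sender's two actions to ports 1 and 2 of another cell, one to each. Suppose that this cell has $Y_1>0>Y_2$. It is visited in the order 12 or 21, and by the choice of routing we decide which value of $v$ gives which order. It emits $+$ at port 1 and $-$ at port 2, so its own two actions can be routed onward in the same way. The message can thus pass through any chain of distinct cells, the last of which returns the token. Every cell in the chain emits each action exactly once.

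*Receiving.* Let a cell in the chain have content $(m,n)$ with $m,n\ge0$ before any preparation.

- Suppose that it executes 134234 before the message phase. It then ends with $(m+2,n)$ if the order is 12, and with $(m,n)$ if the order is 21.
- Suppose that it executes 134234 and 3 before the message phase, and 3 after it. It then ends with $(m,n+2)$ if the order is 21, and with $(m,n)$ if the order is 12.

In both cases $Y_1>0>Y_2$ when the message phase begins. A receiver can therefore add either $2v$ or $2(1-v)$ to either coordinate of its content, as we choose. By the table, all the phases used for sending and receiving satisfy (∗).

*Step 3: The instructions.* A counter with value $x$ is stored in two cells, each with content $(2x,2x)$. For (I3), both cells execute 2121.

For (I1) and (I2), let $C,C'$ store $x_i=x$ and let $D,D'$ store $x_j$. Put $v=[x>0]$. Let $y=v$ for (I1) and $y=1-v$ for (I2). We use two messages.

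1. Cell $C$ sends through $C'$, $D$ and $D'$. Cell $C'$ adds $2v$ to its second coordinate, and $D$ and $D'$ add $2y$ to their first. Now $C$ has content $(2x,2x-2v)$ and $C'$ has content $(2x,2x+2v)$.
2. Cell $C'$ sends through $C$, $D$ and $D'$. It meets the condition for sending, and its message is again $v$. Cell $C$ adds $2v$ to its second coordinate, and $D$ and $D'$ add $2y$ to their second.

Both $C$ and $C'$ are back at $(2x,2x)$, and $D$ and $D'$ store $x_j+y$.

For (I4), use the same two messages without $D$ and $D'$. Pass the first message on from $C'$ to a special cell $H$, which has content $(0,0)$ and makes no preparation. Route it so that $v=0$ gives the order 21. Then let $H$ execute 12. Unlike in Step 1, the exits $(+,+)$ and $(-,-)$ of $H$ are wired to the sink.

If $v=0$, the third and fourth rows of the table show that $H$ returns to $(0,0)$ without using these exits, and (∗) holds. If $v=1$, the first visit to $H$ is at port 1. It produces $(+,+)$, and the token reaches the sink. The rotors are in step up to that moment.

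Finally, add one more cell that executes 134234 once in each cycle. By Step 1, the resulting list of phases is carried out by a network with the stated properties. ∎

To complete the proof of Proposition 2, apply Propositions A2, A3 and A1 in turn. If $M$ halts, $(+,+)$ is played from some period on. The same two patterns are then current forever, and (1) gives (i).

If $M$ does not halt, each cycle lasts a bounded number of periods and contains the six visits of Example 1 to the last cell. Four of these are uncoordinated. At port 1 of that cell, player 2 always plays $+$, so player 1's belief there tends to 1. At the cell as a whole, player 1 plays each action three times per cycle, so player 2's belief there tends to $1/2$. The equilibria are $(0,0)$, $(1/2,1/2)$ and $(1,1)$, and (ii) follows. ∎

*Proof of Corollary 2.1.* Our choice of $q_0$ allows $p=q+1$, so (i) follows from Proposition 2 and the undecidability of halting.

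Call an assignment of leanings *successful* if the players eventually coordinate. Success holds if and only if there are periods $p<s<t$ such that player 1 has the same pattern in $s$ and $t$, and periods $s,\dots,t-1$ are coordinated. Necessity follows because there are finitely many patterns. For sufficiency, a coordinated period preserves the signs of the scores, so the block from $s$ to $t-1$ repeats forever. Success can therefore be verified by a finite computation.

Let $K(q)$ be the number of assignments, which are equally likely. If $P(q)$ were computable, we could run all assignments in parallel until $P(q)K(q)$ of them had been verified. The others would be unsuccessful. This would decide success, contrary to (i). Hence (ii) holds.

If $T(q)\le f(q)$ for a computable $f$, no successful assignment has an uncoordinated period after $K(q)f(q)$. Running play for $4^p+p+1$ further periods would again decide success. This gives (iii).

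For (iv), let $M$ search for a contradiction in ZFC, and let $q\ge q_0$. By consistency, the assignment given by Proposition 2 is unsuccessful. ZFC verifies each successful assignment. If it also proved the true value of $P(q)$, it would prove that all other assignments are unsuccessful, and hence that $M$ does not halt. This contradicts Gödel's second incompleteness theorem. ∎

*Proof of Proposition 3.* Put $d=p-q$ and consider periods $t>p$. Let $u^t$ and $w^t$ be the current patterns of players 1 and 2. A *visible visit* at $t$ is a period $s$ with $t-d\le s<t$ and $w^s=w^t$. The pattern $u^t$ determines the visible visits and the profiles played in them.

We define a forecast $\varphi(u^t)$ of $b^t$, for use in the proof only.

- Suppose that player 2's action differs at two consecutive visible visits $s<s'$. The score of $w^t$ then changed sign in period $s$, so it was $b^s/2$ at the start of that period. Adding player 1's actions at the visible visits from $s$ on gives its current value. Let $\varphi(u^t)$ be the sign of this value. In this case the forecast is correct.
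- Otherwise, let $\varphi(u^t)$ be player 2's action at the last visible visit, or $+$ if there is none.

There cannot be three errors at periods $t_1<t_2<t_3\le t_1+d$ with the same pattern of player 2. Indeed, $t_1$ is visible at $t_2$. So the error at $t_2$ means that $b^{t_2}$ differs from player 2's action at the preceding visit $s\ge t_1$. Both $s$ and $t_2$ are visible at $t_3$, and the forecast at $t_3$ is then correct. Hence any $d+1$ consecutive periods contain at most $2\cdot4^q$ errors.

Next fix a pattern $u$ of player 1, with score $Y$. Suppose that up to some date it has had $E$ errors. We claim that it has had at most $2E+1$ uncoordinated periods. By symmetry, let $\varphi(u)=+$. The profile $(+,-)$ occurs at most $E$ times. The quantity $\max\{0,1/2-Y\}$ starts at 0 or 1. It rises only at errors, by at most 1 each time, and falls by 1 whenever $(-,+)$ is played. So $(-,+)$ occurs at most $E+1$ times, which proves the claim.

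Summing over the finitely many patterns, the uncoordinated periods have upper density at most

$$\frac{4^{q+1}}{d+1}<2^{-(q+1)}.$$

There are therefore arbitrarily late runs of $2^{q+1}\ge q+2^q$ coordinated periods.

Call $u$ *safe* if it has a visible visit and the last one was coordinated. A coordinated visit preserves the sign of player 2's score, so $\varphi$ never errs at a safe pattern. By the claim, there is a date after which every period with a safe pattern is coordinated.

Take a run of $q+2^q$ coordinated periods after this date. Only $2^q$ patterns of length $q$ consist of coordinated profiles. Hence $w^s=w^{s+j}$ for some $s$ and some $1\le j\le2^q\le d$, with periods $s,\dots,s+j-1$ in the run.

We show by induction that every period $t\ge s+j$ has $w^t=w^{t-j}$ and repeats the profile of period $t-j$. Given $w^t=w^{t-j}$, period $t-j$ is a visible visit, and all periods since then are coordinated. Thus $b^t=b^{t-j}$ and $u^t$ is safe, so $a^t=b^t$. It follows that $w^{t+1}=w^{t+1-j}$.

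The players therefore eventually coordinate. From then on no score changes sign, so each recurrent pattern is always followed by the same profile. By (1), beliefs approach the pure equilibrium currently being played. ∎

*Proof of Proposition 4.* By Minsky [12], $M$ is simulated by a counter machine that starts with empty counters and uses two kinds of instruction. One increments a counter. The other branches on whether a counter is zero and decrements it if it is not. We rewrite this machine with a halting state $h$ and three other kinds of state.

- A *plain* state has one move, which adds $-1$, $0$ or $1$ to a counter.
- A *preview* state is attached to a counter. Its one move changes no counter and leads to a branch state.
- A *branch* state is entered only from its preview state and is attached to the same counter. It has two moves. One applies when the counter is zero and adds 1 to it. The other applies when the counter is positive and subtracts 1.

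A branching instruction becomes a preview state, a branch state, and a plain state that undoes the addition in the zero case. By inserting plain states, we may assume that the initial state is plain, that no move leads from a state to itself, and that there are at least five states.

*Step 1: The game.* A configuration $x$ consists of the counters and the indicators $e_s$ of the states. Player 2 has a column $s$ for every state. She has a further column $s^0$ for every preview or branch state $s$, whose counter we denote by $c(s)$. Put

$$V_s(x)=-4e_s,\qquad V_{s^0}(x)=-4e_s+c(s)-\tfrac12.$$

If the current state is $s$, then $V_b(x)$ has a unique minimizer $b$. It is $s^0$ if that column exists and $c(s)=0$, and it is $s$ otherwise. Call it the column *selected* by $x$. The minimum is at most $-4$.

Player 1 has a row for every move $r$. The move *owns* the columns whose selection means that $r$ comes next. Thus a plain move from $s$ owns $s$, and a preview move owns $s$ and $s^0$. The zero move from a branch state owns $s^0$, and the positive move owns $s$.

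Let $\Delta_r(b)$ be the change in $V_b$ caused by $r$. On the columns of the state that $r$ leaves, it takes these values:

| move | $\Delta_r(s)$ | $\Delta_r(s^0)$ |
|---|---|---|
| plain | 4 | |
| preview | 4 | 4 |
| branch, zero | 4 | 5 |
| branch, positive | 4 | 3 |

On all other columns it lies in $[-5,1]$. So $\Delta_r$ equals a constant $k_r\in\{4,5\}$ on the columns that $r$ owns, and is at most $k_r-1$ elsewhere. Define player 1's payoff by

$$\pi(r,b)=\Delta_r(b)-k_r+\tfrac12.$$

This is $1/2$ on owned columns and lies in $(-10,-1/2]$ elsewhere. A move owns at most two of at least five columns, so the average of its row is negative.

There are two more rows, $S$ and $R$. Let $K$ be the number of patterns of length at most $p$, and put $\varepsilon=1/(23K)$. Set $\pi(S,h)=0$ and $\pi(S,b)=\varepsilon$ for $b\ne h$. Choose the row $R$ so that the average of all rows equals $V_b(x^0)$ plus a constant independent of $b$, where $x^0$ is the initial configuration. By taking this constant low enough, we make every entry of $R$ negative. No move owns $h$, so $z=(S,h)$ is a strict saddle point with value zero.

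All priors of player 1 are uniform. Player 2's prior is uniform at the pattern consisting of $q$ copies of $z$, and is concentrated on $S$ at every other pattern. Call a period *main* if her pattern is $q$ copies of $z$. For $q=0$, all periods are main.

*Step 2: Player 1's responses.* Suppose that his current pattern has occurred $n\ge0$ times before.

If it was always followed by $h$, only $S$ has a positive expected payoff, and he plays $S$.

Suppose instead that it was always followed by columns owned by one move $r$. Multiply expected payoffs by $n+1$. Row $S$ then yields an amount in $(0,(n+1)\varepsilon)$, row $r$ yields more than $n/2-10$, and every other row yields a negative amount. So he plays $r$ or $S$, and he plays $r$ if $n\ge22$. Call a choice of $S$ in this situation a *pass*. There are at most $22K$ passes in all.

*Step 3: The path of play.* We prove three statements together by induction on time. Here $x$ is the configuration reached by the moves that player 1 has played so far.

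(a) In a period that is not main, $z$ is played.

(b) In a main period, player 2 plays the column selected by $x$.

(c) In a main period, player 1 plays $S$ if $x$ is halted. Otherwise he plays the machine's next move or passes.

In a period that is not main, player 2's prior and observations are concentrated on $S$, so she plays $h$. Player 1's pattern determines hers, so his pattern has only been followed by $h$, and he plays $S$. This proves (a).

In a main period, player 2 minimizes the sum of the prior row and the rows played in earlier main periods. Up to a constant independent of $b$, this sum is

$$V_b(x)-\varepsilon k\,[b=h],$$

where $k$ is the number of times $S$ has been played in main periods. Before halting, $\varepsilon k\le22K\varepsilon<1$ and $V_h(x)=0$, so the selected column remains the unique minimizer. After halting, the selected column is $h$, and the correction only favors it. This proves (b).

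The first main period is $q+1$, and player 1's pattern in that period never recurs. Before halting, player 2 does not play $h$ in main periods, so these periods are exactly $q+1$ apart. In every later main period, player 1's pattern contains the profile $(a,b)$ played $q+1$ periods earlier, because $p>q$. This profile determines the machine's next move, or the fact that it has halted:

- If $(a,b)=z$, the machine has halted.
- If $a=S$ and $b\ne h$, the configuration has not changed, and the next move is the one that owns $b$.
- If $a$ is a move, it determines the new state. If this is a branch state, then $b$ is a column of its preview state and shows whether the counter is zero.

So a pattern of player 1 that is current in a main period has either always been followed by $h$, or always by columns owned by the next move. Step 2 now gives (c).

There are finitely many passes, so play carries out the whole run of the machine. If $M$ halts, $z$ is played from some period on, and (1) gives (i). If $M$ does not halt, main periods have density $1/(q+1)$. In all but finitely many of them, player 1 plays a move that owns player 2's column and earns $1/2$. In the other periods he earns zero. Since he plays $S$ in only finitely many main periods, $\lambda_2^t(S)\to0$ along them. This gives (ii). ∎

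*Proof of Corollary 4.1.* Apply Proposition 1 to the lengths $(0,0)$ and $(1,1)$, and Proposition 4 to $(1,0)$. ∎

## REFERENCES

1. ais523, The Waterfall Model, Esolang wiki, 2018.
2. G. P. Andrade, R. Frongillo, and G. Piliouras, No-regret learning in games is Turing complete, arXiv:2202.11871, 2022.
3. J. Ani, E. D. Demaine, D. Hendrickson, and J. Lynch, Trains, games, and complexity: 0/1/2-player motion planning through input/output gadgets, *Theoret. Comput. Sci.* **969** (2023).
4. M. Aoyagi, Evolution of beliefs and the Nash equilibrium of normal form games, *J. Econ. Theory* **70** (1996), 444–469.
5. G. W. Brown, Iterative solution of games by fictitious play, *in* "Activity Analysis of Production and Allocation," Wiley, New York, 1951.
6. A. Chalcraft and M. Greene, Train sets, *Eureka* **53** (1994), 5–12.
7. D. Fudenberg and D. K. Levine, Conditional universal consistency, *Games Econ. Behav.* **29** (1999), 104–130.
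8. Y. Fujimoto, K. Ariu, and K. Abe, Memory asymmetry creates heteroclinic orbits to Nash equilibrium in learning in zero-sum games, arXiv:2305.13619, 2023.
9. D. Hirota, When basin probabilities become noncomputable in replicator dynamics, arXiv:2612.02944, 2026.
10. A. E. Holroyd, L. Levine, K. Mészáros, Y. Peres, J. Propp, and D. B. Wilson, Chip-firing and rotor-routing on directed graphs, *in* "In and Out of Equilibrium 2," Birkhäuser, Basel, 2008.
11. E. Lehrer, Repeated games with stationary bounded recall strategies, *J. Econ. Theory* **46** (1988), 130–144.
12. M. L. Minsky, "Computation: Finite and Infinite Machines," Prentice–Hall, Englewood Cliffs, NJ, 1967.
13. K. Miyasawa, On the convergence of the learning process in a $2\times2$ non-zero-sum two-person game, mimeo., Princeton University, 1961.
14. D. Monderer and L. S. Shapley, Fictitious play property for games with identical interests, *J. Econ. Theory* **68** (1996), 258–265.
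15. K. Morita, Universality of a reversible two-counter machine, *Theoret. Comput. Sci.* **168** (1996), 303–320.
16. J. Robinson, An iterative method of solving a game, *Ann. Math.* **54** (1951), 296–301.
17. D. Sonsino, Learning to learn, pattern recognition, and Nash equilibrium, *Games Econ. Behav.* **18** (1997), 286–331.
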